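# Finite-Time Consensus and Spectrum Assignment with Constant Non-Symmetric Matrix Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the discrete-time consensus law in which each of $n$ agents multiplies the sum of its relative vectors by one constant real $d\times d$ matrix, on a fixed, connected, undirected graph. Non-symmetric matrices in this law usually model misaligned frames. We ask how fast they can make the agents agree when they are designed with knowledge of the graph. Symmetric matrices are never faster than scalar step sizes. With unrestricted matrices and any $d\ge2$, however, the disagreement dynamics can be given any real characteristic polynomial. This yields exact consensus in $n-1$ steps for even $d$, and in $3(n-1)$ steps for odd $d\ge3$, without memory or switching, although large transients are unavoidable on some graphs. Matrices with positive definite symmetric part still give finite-time consensus on cliques sharing one vertex when $d$ is even. On barbell graphs, their convergence factor is at best $1-O(n^{-1/2})$, uniformly in $d$.**

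## I. Introduction

Linear consensus iterations are part of many algorithms for coordination and estimation over networks, and they often limit the speed of those algorithms [1], [2]. With constant scalar weights, the usual design goal is a small geometric convergence factor [2]. Exact averaging in finitely many steps is normally obtained by changing the weights from step to step [3]–[5], or by letting the agents store past states [6], [7].

When the states are vectors, the weights can be matrices [8]. Tran, Trinh and Ahn [9] study a discrete-time law in which agent $i$ applies a single matrix $A_i$ to all of its relative vectors. Such an agent needs only the sum of these vectors. It cannot single out a neighbor, so it cannot, for example, copy a parent in a spanning tree. The matrix $A_i$ may be non-symmetric, and a rotation describes a misaligned frame, as in [10]. It is shown in [9] that the agents converge when every $A_i$ has positive definite symmetric part and the steps are small. We ask whether non-symmetry can also make them *faster*, and by how much.

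The closest earlier result is Friedland's theorem [11]: a matrix with nonzero principal minors can be given any spectrum by a complex diagonal multiplier. Complex diagonal multipliers have also been used to relocate eigenvalues in formation control [12]. Read as real matrices, they are available only in even dimension, and they produce only spectra whose real eigenvalues have even multiplicity. The generalization by Rosenthal and Wang [13] needs an algebraically closed field, and the classical real result [14] gives only stabilization. None of these results requires the multiplier to have positive definite symmetric part.

We obtain the following results on fixed, connected, undirected graphs.

- First, symmetric matrices are never faster than scalar step sizes. They can give finite-time consensus only on complete graphs and stars.
- Second, for every $d\ge2$, constant real weights can assign any real characteristic polynomial to the disagreement dynamics. This is our main result, a real block counterpart of Friedland's theorem for Laplacians. Finite-time consensus is therefore possible on every such graph in every dimension $d\geq 2$. For even $d$, this last consequence also follows from Friedland's argument. We also bound the resulting transients from below.
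- Third, we consider the weights of [9], which have positive definite symmetric part. For even $d$, they beat all symmetric positive semidefinite weights unless the graph is complete or a star, and they give finite-time consensus on cliques sharing one vertex.
- Finally, such weights cannot give finite-time consensus on large barbell graphs in any dimension. Their convergence factor there is at best $1-O(n^{-1/2})$.

Section II states the problem, and Section III treats symmetric weights. Sections IV and V treat unrestricted weights and the weights of [9], respectively. Section VI gives an example, Section VII concludes, and the longer proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $1_n$ for the all-ones vector, $e_i$ for a standard basis vector, and $\mathrm i$ for the imaginary unit. The semidefinite order is $\preceq$. A boldface letter denotes a Kronecker product with $I_d$, for example $\mathbf L=L\otimes I_d$.

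### A. Interaction Graph

Throughout, $\mathcal G$ is a fixed, connected, undirected graph on $n\ge2$ vertices. Vertex $i$ has neighbor set $\mathcal N_i$ and degree $\Delta_i$. The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le n$, and every proper principal submatrix $L_S$ is positive definite.

Fix a factorization $L=QQ^\top$ with $Q\in\mathbb R^{n\times(n-1)}$. Then $\mathbf Q$ is injective, and its range consists of the stacked vectors $y=(y_1,\dots,y_n)$, $y_i\in\mathbb R^d$, with $\sum_iy_i=0$.

### B. Problem Formulation

Agent $i$ holds $x_i\in\mathbb R^d$ and runs the law [9, Eq. (7)],

$$x_i(k+1)=x_i(k)-A_i\sum_{j\in\mathcal N_i}\big(x_i(k)-x_j(k)\big).\tag{1}$$

We have absorbed the step size into the constant weight $A_i\in\mathbb R^{d\times d}$. With $G=\operatorname{diag}(A_1,\dots,A_n)$, the law reads $x(k+1)=(I-G\mathbf L)x(k)$.

Let $N=(n-1)d$. The disagreement $\delta=\mathbf Q^\top x\in\mathbb R^N$ vanishes exactly at consensus and satisfies

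$$\delta(k+1)=(I-X)\delta(k),\qquad X=\mathbf Q^\top G\mathbf Q.\tag{2}$$

Moreover,

$$\det(\mu I-G\mathbf L)=\mu^d\det(\mu I-X).\tag{3}$$

The *convergence factor* $\rho$ is the spectral radius of $I-X$. All trajectories converge to consensus if and only if $\rho<1$. The law reaches *consensus in $K$ steps*, from every initial state, if and only if $(I-X)^K=0$.

We want to make $\rho$ small within three classes of weights.

- **(W.1)** *Symmetric weights*, with $A_i=A_i^\top$. For $d=1$, all weights are symmetric. (In [9], "symmetric" refers instead to equality of the two weights on an edge.)
- **(W.2)** *Unrestricted weights*.
- **(W.3)** *Descent weights*, with $y^\top A_iy>0$ for all $y\ne0$. This is equivalent to Assumption 2 of [9].

In our normalization, the additional step-size condition of [9, Theorem 4] is

$$y^\top A_i^{-1}y>\tfrac12\lambda_n\|y\|^2\qquad\text{for all }i\text{ and }y\ne0.\tag{4}$$

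For even $d$, identify $\mathbb R^d$ with $\mathbb C^{d/2}$. A *scaled rotation* is a weight that multiplies by a complex number $a_i$. With such weights, each complex coordinate obeys (2) with the $(n-1)\times(n-1)$ matrix

$$X_a=Q^\top\operatorname{diag}(a_1,\dots,a_n)Q.$$

They are descent weights when $\operatorname{Re}a_i>0$, and they satisfy (4) when $\operatorname{Re}(1/a_i)>\lambda_n/2$.

## III. Consensus under Symmetric Weights

Symmetric matrices give no gain in speed, so scalar step sizes are the benchmark for the later sections.

**Theorem 1.** *Let $d\ge1$.*

*i) Given symmetric weights $A_i$ and a unit vector $\xi$, the scalar weights $a_i=\xi^\top A_i\xi$ have a convergence factor no larger than that of the $A_i$.*

*ii) Symmetric weights that reach consensus in finitely many steps exist if and only if $\mathcal G$ is complete or a star.*

*Proof:* i) The matrix $X$ is symmetric, and $X_a=(I\otimes\xi)^\top X(I\otimes\xi)$. Hence $\|I-X_a\|\le\|I-X\|=\rho$.

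ii) If $\rho=0$, then $X_a=I$ by i), so $LDL=L$ for $D=\operatorname{diag}(a_i)$. Therefore $I-DL=1_nw^\top$ for some $w$ with $w^\top1_n=1$. For $i\ne j$, this says that $w_j=a_i$ if $i$ and $j$ are adjacent, and $w_j=0$ otherwise.

Consequently, if $w_j\ne0$, every other vertex $i$ is adjacent to $j$ and has $a_i\ne0$. If no entry of $w$ vanishes, the graph is complete. If $w_l=0$, every neighbor of $l$ has zero weight, and so equals each $j$ with $w_j\ne0$. Such a $j$ is then unique, and the graph is a star centered at $j$.

Conversely, one step suffices with $A_i=I/n$ on the complete graph. On a star, take weight $0$ at the center and $I$ at the leaves. ∎

## IV. Consensus under Unrestricted Weights

### A. Spectrum Assignment

Number the vertices so that $\{1,\dots,k\}$ induces a connected subgraph for every $k$, for example by breadth-first search. For $k\le n-1$, let $M_k$ be the leading $k\times k$ submatrix of $L$. Let $\mathcal D_k$ be the space of block-diagonal matrices with $k$ real blocks of size $d\times d$, and define

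$$\chi_k(G)=\det(\mu I-G\mathbf M_k),\qquad G\in\mathcal D_k.$$

Call $G$ *regular* if the differential of $\chi_k$ at $G$ maps onto the real polynomials of degree less than $kd$.

**Lemma 1.** *Let $d\ge2$. For every $1\le k\le n-1$, there is a regular $G\in\mathcal D_k$ with $\chi_k(G)=\mu^{kd}$.*

*Proof:* See Appendix A. ∎

Passing from one regular nilpotent point to all spectra by scaling is a known device. It is the nilpotent-Jacobian method of [15], and a related linearization underlies Wang's pole placement theorem [16]. The new step is the construction of that point in Lemma 1, which adds one agent at a time with a weight close to a small nilpotent Jordan block.

**Theorem 2.** *Let $d\ge2$, and let $p$ be any real monic polynomial of degree $N=(n-1)d$. There are real weights $A_1,\dots,A_n$ with $\det(\mu I-X)=p(\mu)$. If $p(0)\ne0$, all the weights can be chosen invertible.*

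*Proof:* Near the point given by Lemma 1 for $k=n-1$, every point is regular and the map $\chi_{n-1}$ is open. Since $t^Np(\mu/t)\to\mu^N$ as $t\to0$, some regular $G'$ satisfies $\chi_{n-1}(G')=t^Np(\mu/t)$ with $t>0$. Then $G'/t$ is regular and $\chi_{n-1}(G'/t)=p$.

Take its blocks as $A_1,\dots,A_{n-1}$, and set $A_n=0$. The last block row of $G\mathbf L$ vanishes, so (3) gives $\det(\mu I-X)=p$.

If $p(0)\ne0$, the first $n-1$ weights are invertible. By regularity and the implicit function theorem, we can change $A_n$ to $\varepsilon I$, for small $\varepsilon>0$, and keep the polynomial $p$ by slightly changing the other weights. ∎

### B. Finite-Time Consensus

Theorem 2 with $p=(\mu-1)^N$ gives consensus in $(n-1)d$ steps. To remove the dependence on $d$, we use the following version of Friedland's theorem [11]. We include its short proof because $L$ is singular.

**Lemma 2.** *Let $c\in\mathbb C$, and let $q$ be a complex monic polynomial of degree $n-1$. For any numbering of the vertices, there is $a\in\mathbb C^n$ with $a_n=c$ and $\det(\mu I-X_a)=q$. Every neighborhood of any such solution contains a solution for all data sufficiently close to $(c,q)$.*

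*Proof:* Up to sign, the coefficients to be prescribed are

$$\sum_{|S|=k}\det(L_S)\prod_{i\in S}a_i,\qquad k=1,\dots,n-1.$$

As polynomials in $a_1,\dots,a_{n-1}$, their top-degree parts are the sums over sets $S$ that do not contain $n$. These parts have no common nonzero root: at a vector with support $S\neq\emptyset$, the part of degree $|S|$ equals $\det(L_S)\prod_{i\in S}a_i\ne0$.

The system thus has no solutions at infinity. By Bézout's theorem, its solution set is nonempty and finite. An isolated zero of a holomorphic map $\mathbb C^{n-1}\to\mathbb C^{n-1}$ has positive local degree, so it persists under small perturbations [17, Ch. 5]. ∎

**Theorem 3.** *Let $d\ge2$. There are constant invertible weights for which (1) reaches consensus in $n-1$ steps if $d$ is even, and in $3(n-1)$ steps if $d$ is odd. The matrix $W=\sum_iA_i^{-1}$ is invertible, and the consensus point is*

$$x^*=W^{-1}\sum_{i=1}^nA_i^{-1}x_i(0).\tag{5}$$

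*Proof:* For even $d$, apply Lemma 2 with $c=0$ and $q=(\mu-1)^{n-1}$. The constant coefficient shows that $a_1,\dots,a_{n-1}$ are nonzero. By persistence, there is also a solution with all $n$ entries nonzero. The Cayley–Hamilton theorem gives $(I-X_a)^{n-1}=0$.

For odd $d$, split $\mathbb R^d=\mathbb R^3\oplus\mathbb R^{d-3}$. Use Theorem 2 with $p=(\mu-1)^{3(n-1)}$ on the first summand, and scaled rotations on the second.

If $W\xi=0$, then $G^{-1}(1_n\otimes\xi)=\mathbf Qz$ for some $z$, and $Xz=0$. Since $X$ is invertible, $\xi=0$. Finally, (1) conserves $\sum_iA_i^{-1}x_i(k)$, which gives (5). ∎

*Remark 1:* By Theorems 1 and 3, on a graph that is neither complete nor a star, the law (1) can reach consensus in finite time if and only if $d\ge2$. It can also compute exact averages. If agent $i$ holds a vector $u_i$ and starts from $x_i(0)=\frac1nA_iWu_i$, then $x^*=\frac1n\sum_iu_i$.

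*Remark 2:* With invertible weights, (5) depends on every agent, so the number of steps is at least the diameter. The bound $n-1$ is therefore optimal on paths for such weights.

That bound does not extend to odd $d$. On the three-vertex path, with $Q$ the incidence matrix, $I-X=\left[\begin{smallmatrix}U&A_2\\A_2&V\end{smallmatrix}\right]$ for some $U$ and $V$. Consensus in two steps forces $U^2=-A_2^2$. Taking determinants rules this out when $d$ is odd and $A_2$ is invertible.

### C. Transient Behavior

Fast exact consensus can force large excursions. Let $\Gamma$ be the supremum of $\|x_i(k)\|$ over all agents, all times, and all initial states with $\max_j\|x_j(0)\|\le1$. Define the graph parameter

$$\Omega=\max\big\{g_u-g_v:\ 1\le u,v\le n,\ g\in\mathbb R^n,\ |(Lg)_i|\le\Delta_i\text{ for all }i\big\}.$$

**Theorem 4.** *If constant weights, in any dimension, reach consensus in $K$ steps, then $2K\Gamma^2\ge\Omega$.*

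*Proof:* Start agent $i$ at $0$ and all other agents at a unit vector $\xi$. Then $x_i(1)=\Delta_iA_i\xi$, so $\Delta_i\|A_i\|\le\Gamma$.

Now take $g$ as in the definition of $\Omega$, and start from $x(0)=G\mathbf L(g\otimes\xi)$. Then $\|x_i(0)\|\le\Gamma$, and hence $\|x_i(k)\|\le\Gamma^2$ for all $k$. Telescoping gives

$$\sum_{k=0}^{K-1}x(k)=g\otimes\xi-(I-G\mathbf L)^K(g\otimes\xi).$$

The last term is a consensus vector. Subtracting block $v$ from block $u$ gives $g_u-g_v\le2K\Gamma^2$. ∎

*Remark 3:* On a path, taking $Lg=\pm1$ on the two halves shows that $\Omega\ge\lfloor n^2/4\rfloor$. Consensus in $O(n)$ steps therefore forces $\Gamma$ to grow at least like $\sqrt n$.

## V. Consensus under Descent Weights

We now return to the weights of [9]. They can be much faster than symmetric weights, but Theorem 3 fails for them.

### A. Acceleration

**Theorem 5.** *Let $d$ be even, and suppose that $\mathcal G$ is neither complete nor a star. Let $\rho_0$ be the infimum of the convergence factor over symmetric positive semidefinite weights. There are descent scaled rotations, with arbitrarily small rotation angles, for which $\rho<\rho_0$.*

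*Proof:* By Theorem 1, $\rho_0$ is also the infimum over scalars $a_i\ge0$. The choice $a_i=1/\lambda_n$ shows that $\rho_0<1$. The infimum is attained, because $\rho\le1$ implies $\sum_i\Delta_ia_i=\operatorname{tr}X_a\le2(n-1)$. Hence $\rho_0>0$, again by Theorem 1.

At a minimizer, $X_a$ is positive definite. Since $e_i-e_j$ lies in the range of $Q$, we have $a_i+a_j>0$ for $i\ne j$. We may therefore number the vertices so that $a_1,\dots,a_{n-1}>0$.

Replace $a_n$ by $a_n+\varepsilon$, and each eigenvalue $\mu$ of $X_a$ by $1+(1-\varepsilon)(\mu-1)$. For small $\varepsilon>0$, Lemma 2 realizes these data with complex $a_1,\dots,a_{n-1}$ close to the original positive values. The new convergence factor is $(1-\varepsilon)\rho_0$. ∎

The gain can be unbounded, even under the step-size condition of [9].

**Theorem 6.** *Let $d$ be even. Let $\mathcal G$ be a union of cliques that have one vertex in common and are otherwise disjoint.*

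*i) There are descent weights that reach consensus in $n-1$ steps.*

*ii) Suppose that there are two cliques, each with $m\ge3$ vertices, so that $n=2m-1$. Then some weights satisfying (4) have $\rho=1/2$, while all symmetric weights have $\rho\ge1-4/(n+3)$.*

*Proof:* See Appendix B. ∎

*Remark 4:* Up to a small correction, the weights in i) make the $j$th agent of an $m$-clique rotate about the centroid of that clique through the angle $2\pi j/m$. Each step then removes one Fourier mode of the disagreement.

### B. Limits on Acceleration

For disjoint nonempty vertex sets $\mathcal C_1$ and $\mathcal C_2$, the effective resistance $R$ between them is defined by

$$R^{-1}=\min\{f^\top Lf:\ f=1\text{ on }\mathcal C_1,\ f=0\text{ on }\mathcal C_2\}.\tag{6}$$

**Theorem 7.** *Let $d\ge1$.*

*i) If the weights satisfy (4), then*

$$1-\rho\le\frac{2(n-1)}{\lambda_n\sum_{k=2}^n\lambda_k^{-1}}.$$

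*ii) Suppose only that $A_i+A_i^\top\succeq0$ for all $i$. If $\mathcal G$ contains two disjoint cliques of size $m\ge32$ with effective resistance $R$ between them, then*

$$1-\rho\le815\,(n/m)^{5/2}R^{-1/2}.$$

*Proof:* See Appendix C. ∎

*Remark 5:* Part i) is a trace bound, like the one that limits non-reversible acceleration of diffusions [18]. It gives $1-\rho\le6/(n+1)$ on a path. On the graphs of Theorem 6 ii), it gives $\rho\ge1/3-o(1)$, compared with the value $1/2$ attained there.

*Remark 6:* The *barbell* consists of two $m$-cliques joined by a path with $m$ interior vertices. It has $n=3m$ and $R=m+1$, so part ii) gives $\rho\ge1-O(n^{-1/2})$ with an absolute constant. This covers all descent weights, all step sizes, and the positive semidefinite weights of [9, Sec. V]. On large barbells, every finite-time design must therefore contain a weight with $y^\top A_iy<0$ for some $y$. In some configurations, that agent moves away from the centroid of its neighbors.

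## VI. Example

Consider four planar agents on the path $1$–$2$–$3$–$4$. By Theorem 1, no symmetric weights reach consensus in finite time. Give every agent the step size $1/\sqrt2$, and misalign the frames alternately by $+45^\circ$ and $-45^\circ$. Thus $a_1=a_3=a$ and $a_2=a_4=\bar a$, where $a=(1+\mathrm i)/2$. These are descent weights. With $Q$ the incidence matrix,

$$I-X_a=\begin{bmatrix}0&\bar a&0\\\bar a&0&a\\0&a&0\end{bmatrix}.$$

Its characteristic polynomial is $\mu^3-(a^2+\bar a^2)\mu=\mu^3$, so every trajectory reaches consensus in three steps. One exact trajectory is the following.

| $k$ | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|---|
| 0 | $4$ | $0$ | $0$ | $0$ |
| 1 | $2-2\mathrm i$ | $2-2\mathrm i$ | $0$ | $0$ |
| 2 | $2-2\mathrm i$ | $2$ | $2$ | $0$ |
| 3 | $1-\mathrm i$ | $1-\mathrm i$ | $1-\mathrm i$ | $1-\mathrm i$ |

The final value agrees with (5), since $W=4$ and $1/a_1=1-\mathrm i$.

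## VII. Conclusion

On every connected undirected graph and in every dimension $d\ge2$, one constant matrix per agent is enough to assign the whole spectrum of the disagreement dynamics, and so to reach consensus in finite time. Symmetric matrices do no better than scalars. Descent weights lie between these extremes: they remove the bottleneck at a vertex shared by cliques when $d$ is even, but not the bottleneck of a large barbell.

The designs use the whole graph, and exact termination requires exact weights. We have not determined the least number of steps for odd $d$, the best exponent on barbells, or the class of graphs on which descent weights give finite-time consensus.

## Appendix

### A. Proof of Lemma 1

We use induction on $k$. For $k=1$, let $\Delta_1G$ be the companion matrix of $\mu^d$. Varying its coefficient entries shows that $G$ is regular.

Let $k\le n-2$, and let $G_0\in\mathcal D_k$ be regular with $\chi_k(G_0)=\mu^{kd}$.

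*1) Adding an agent:* Write

$$M_{k+1}=\begin{bmatrix}M_k&-b\\-b^\top&\Delta_{k+1}\end{bmatrix},\qquad h=M_k^{-1}b,\qquad s=\Delta_{k+1}-b^\top h>0.$$

By the numbering of the vertices, $b$ is nonnegative and nonzero, and $M_k$ is an irreducible nonsingular M-matrix. The inverse of such a matrix is entrywise positive [19, Ch. 6], so every entry of $h$ is positive.

For $G\in\mathcal D_k$ and $C\in\mathbb R^{d\times d}$, put $\psi=\chi_{k+1}(\operatorname{diag}(G,C/s))$. In this determinant, add the first block column, multiplied on the right by $\mathbf h$, to the second. This gives

$$\psi=\det\begin{bmatrix}\mu I-G\mathbf M_k&\mu\mathbf h\\s^{-1}C\mathbf b^\top&\mu I-C\end{bmatrix}.\tag{7}$$

Replace the upper right block by $\tau\mathbf h$, expand in powers of $\tau$, and set $\tau=\mu$. We obtain $\psi=\sum_{j=0}^d\mu^j\psi_j$, where the $\psi_j$ are polynomials in $\mu$, $G$ and $C$. The last $d$ rows of (7) are linear in $(\mu,C)$, so every monomial of every $\psi_j$ has degree at least $d$ in $(\mu,C)$. The Schur complement and Jacobi formulas give

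$$\begin{aligned}\psi_0&=\chi_k(G)\det(\mu I-C),\\ \psi_1&=-s^{-1}\operatorname{tr}\big[\operatorname{adj}(\mu I-C)\,C\,\mathbf b^\top\operatorname{adj}(\mu I-G\mathbf M_k)\,\mathbf h\big].\end{aligned}\tag{8}$$

*2) The coupling term is nonzero:* By regularity, the constant coefficient $\det(-G\mathbf M_k)$ has a nonzero differential at $G_0$. Hence $\operatorname{adj}(-G_0\mathbf M_k)\ne0$, and the singular matrix $G_0$ has corank one.

Exactly one of its blocks, say block $i$, is therefore singular. Let $\xi$ and $\eta$ be nonzero right and left null vectors of that block. Then $\operatorname{adj}(-G_0\mathbf M_k)$ is a nonzero multiple of $\mathbf M_k^{-1}(e_i\otimes\xi)(e_i\otimes\eta)^\top$. Multiplying this by $\mathbf b^\top$ on the left and $\mathbf h$ on the right gives $h_i^2\xi\eta^\top$. Thus

$$s^{-1}\mathbf b^\top\operatorname{adj}(-G_0\mathbf M_k)\,\mathbf h=uv^\top\tag{9}$$

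for some nonzero $u,v\in\mathbb R^d$.

*3) Rescaled equations:* By regularity, there is a linear map $\pi\mapsto H(\pi)$ from $\mathbb R^{kd}$ to $\mathcal D_k$ such that

$$\chi_k\big(G_0+\varepsilon H(\pi)\big)=\mu^{kd}+\varepsilon\sum_{j=0}^{kd-1}\pi_j\mu^j+O(\varepsilon^2).\tag{10}$$

Substitute $G=G_0+\varepsilon H(\pi)$ and $C=\varepsilon B$, and write

$$\psi=\mu^{(k+1)d}+\sum_{j<(k+1)d}c_j(\varepsilon,\pi,B)\,\mu^j.$$

Consider total degree in $(\varepsilon,\mu)$. Since $kd\ge2$, the polynomial (10) has no constant term, and its part of degree one is $\varepsilon\pi_0$. Every term of $\mu^j\psi_j$ has degree at least $d+j$. By (8) and (9), $\psi$ therefore has no terms of degree below $d+1$, and its part of degree $d+1$ is

$$\varepsilon\pi_0\det(\mu I-\varepsilon B)-\varepsilon\mu\,v^\top\operatorname{adj}(\mu I-\varepsilon B)Bu.$$

Also, $\psi=\mu^{(k+1)d}$ at $\varepsilon=0$. It follows that the functions

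$$f_j=\begin{cases}c_j/\varepsilon^{d+1-j},&0\le j\le d,\\ c_j/\varepsilon,&d<j<(k+1)d,\end{cases}$$

are polynomials in $(\varepsilon,\pi,B)$. At $\varepsilon=0$, they satisfy

$$\sum_{j=0}^df_j\mu^j=\det(\mu I-B)\Big[\pi_0+\mu\,v^\top u-\mu^2v^\top(\mu I-B)^{-1}u\Big],\tag{11}$$

$$f_j=\pi_{j-d}+\ell_j(B),\qquad d<j<(k+1)d,\tag{12}$$

where each $\ell_j$ is linear. In (11) we used $(\mu I-B)^{-1}B=\mu(\mu I-B)^{-1}-I$. Equation (12) follows by differentiating $\psi$ in $\varepsilon$, because $\psi=\mu^d\chi_k(G)$ when $C=0$.

*4) A regular solution at $\varepsilon=0$:* Since $d\ge2$, there is a basis $t_1,\dots,t_d$ of $\mathbb R^d$ with $t_2=u$ and $v^\top t_1=1$. Define $J$ by $Jt_1=0$ and $Jt_r=t_{r-1}$ for $r\ge2$. Then

$$(\mu I-J)^{-1}u=\mu^{-1}t_2+\mu^{-2}t_1,$$

so the bracket in (11) vanishes at $\pi_0=1$, $B=J$.

At this point, take a variation $(\dot\pi_0,\dot B)$ with $\dot Bt_2=0$ and $\dot Bt_1=z$, where $z\in\mathbb R^d$ is arbitrary. The variation of (11) is

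$$\mu^d\big[\dot\pi_0-v^\top(\mu I-J)^{-1}z\big]=\dot\pi_0\mu^d-\sum_{r=0}^{d-1}(v^\top J^rz)\,\mu^{d-1-r}.$$

The matrix $(v^\top J^rt_{l+1})_{0\le r,l<d}$ is triangular with unit diagonal. These variations therefore produce every polynomial of degree at most $d$.

The variables $\pi_1,\dots,\pi_{kd-1}$ do not occur in (11), and by (12) they control the remaining $f_j$ independently. Setting $\pi_{j-d}=-\ell_j(J)$ gives a zero of $f(0,\cdot,\cdot)$ at which the differential in $(\pi,B)$ is surjective.

*5) Conclusion:* By the implicit function theorem, $f(\varepsilon,\cdot,\cdot)$ has a zero $(\pi,B)$ with surjective differential for every small $\varepsilon>0$. For fixed $\varepsilon>0$, each $c_j$ is a nonzero constant multiple of $f_j$. Hence $\operatorname{diag}(G_0+\varepsilon H(\pi),\varepsilon B/s)$ is regular, and its image under $\chi_{k+1}$ is $\mu^{(k+1)d}$. ∎

### B. Proof of Theorem 6

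i) It suffices to treat one complex coordinate. First give the common vertex weight zero, so that the cliques evolve independently. In a clique of size $m$, label the vertices $0,\dots,m-1$, with $0$ the common vertex, and put

$$a_j=\frac{1-\omega^j}{m},\qquad\omega=e^{2\pi\mathrm i/m}.$$

Expand the states as $x_j=\sum_{r=0}^{m-1}c_r\omega^{jr}$, so that $c_0$ is the centroid of the clique. For every $j$, including $j=0$, one step of (1) replaces $x_j$ by $c_0+\omega^j(x_j-c_0)$. It therefore acts on the coefficients by

$$(c_0,c_1,\dots,c_{m-1})\mapsto(c_0+c_{m-1},\,0,\,c_1,\dots,c_{m-2}).$$

After $m-1$ steps, all states in the clique equal that of the common vertex. Hence $\det(\mu I-X_a)=(\mu-1)^{n-1}$.

For $j\ne0$, we have $\operatorname{Re}(1/a_j)=m/2>0$. By Lemma 2, we can give the common vertex a small positive weight and keep the characteristic polynomial, with arbitrarily small changes to the other weights. The resulting descent weights reach consensus in $n-1$ steps.

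ii) Halve the weights just constructed. All eigenvalues of $X_a$ become $1/2$, so $\rho=1/2$. Now $\operatorname{Re}(1/a_j)$ is arbitrarily large at the common vertex and arbitrarily close to $m$ elsewhere. Since $m>n/2\ge\lambda_n/2$, condition (4) holds.

For the lower bound, Theorem 1 reduces the problem to real scalars $a_i$. If $Ly=\lambda y$ with $\lambda>0$ and $y\neq0$, the Rayleigh quotient of $X_a$ at $Q^\top y$ gives

$$1-\rho\le\lambda\,\frac{\sum_ia_iy_i^2}{\sum_iy_i^2}\le1+\rho.$$

Let $\alpha$ be the mean of $a_i$ over all vertices except the common one. The vector that is $0$ at the common vertex and $\pm1$ on the rest of the two cliques has $\lambda=1$. It gives $\alpha\ge1-\rho$.

If $i$ and $j$ are distinct non-common vertices of one clique, then $e_i-e_j$ has $\lambda=m$. Averaging over these pairs gives $m\alpha\le1+\rho$. Thus $\rho\ge(m-1)/(m+1)=1-4/(n+3)$. ∎

### C. Proof of Theorem 7

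We may assume that $\rho<1$. Every eigenvalue $\mu$ of $X$ then satisfies $1-\rho\le|\mu|\le2$.

i) Given $\delta\in\mathbb R^N$, put $x=G\mathbf QX^{-1}\delta$. Then $\mathbf Q^\top x=\delta$, and (4) gives

$$\delta^\top X^{-1}\delta=x^\top G^{-1}x\ge\tfrac12\lambda_n\|x\|^2\ge\tfrac12\lambda_n\,\delta^\top(\mathbf Q^\top\mathbf Q)^{-1}\delta.$$

Taking traces yields

$$\tfrac12\lambda_nd\sum_{k=2}^n\lambda_k^{-1}\le\operatorname{tr}X^{-1}\le\frac{(n-1)d}{1-\rho},$$

which proves i).

ii) We use an elementary estimate, similar to the weak-type bounds for dissipative Volterra operators [20].

**Lemma 3.** *Let $Y\in\mathbb R^{N\times N}$ satisfy $Y+Y^\top\succeq0$ and have spectral radius at most $r$. For every $\sigma>0$, at most $3Nr/\sigma$ singular values of $Y$ are at least $\sigma$.*

*Proof:* We have $(I+Y/\sigma)^\top(I+Y/\sigma)\succeq I+Y^\top Y/\sigma^2$. If $j$ singular values are at least $\sigma$, taking determinants gives

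$$2^j\le\det(I+Y/\sigma)^2\le(1+r/\sigma)^{2N}\le e^{2Nr/\sigma}.$$

The claim follows because $2/\ln2<3$. ∎

Both $X$ and $X^{-1}$ have positive semidefinite symmetric part, so the lemma applies to both. Applied to $X$, it will show that most weights on the cliques are small in most directions. This will force $X^{-1}$ to have many large singular values.

Let $\mathcal C_1$ and $\mathcal C_2$ be the cliques, and set $\sigma=48n/m$. For $i\in\mathcal C_1\cup\mathcal C_2$, let $P_i$ be the orthogonal projector onto the span of the right singular vectors of $A_i$ with singular values below $\sigma/m$. Put $\beta=\sum_{i\in\mathcal C_1\cup\mathcal C_2}\dim\ker P_i$.

*1) A bound on $\beta$:* Let $\mathcal U$ be the space of stacked vectors that are supported on $\mathcal C_1\cup\mathcal C_2$ and sum to zero on each clique. Let $\Pi$ be the orthogonal projector onto $\mathcal U$. The edges inside the two cliques contribute $m\Pi$ to $\mathbf L$, so

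$$\sqrt m\,\|\Pi x\|\le\|\mathbf Q^\top x\|\qquad\text{for all }x.\tag{13}$$

Any $y\in\mathcal U$ can be written as $y=\mathbf Qz$, with $z=\mathbf Q^\top x$ for some $x$. Then (13) gives $\|z\|^2=(\Pi x)^\top y\le\|z\|\|y\|/\sqrt m$, so $\|y\|\ge\sqrt m\,\|z\|$.

The vectors $y$ supported on $\mathcal C_1\cup\mathcal C_2$ with all $P_iy_i=0$ form a space of dimension $\beta$. On it, $\|Gy\|\ge(\sigma/m)\|y\|$. Requiring $y\in\mathcal U$ and $Gy\in\mathcal U$ imposes at most $4d$ linear conditions. On the remaining subspace, (13) gives

$$\|Xz\|=\|\mathbf Q^\top Gy\|\ge\sqrt m\,\|Gy\|\ge\frac{\sigma}{\sqrt m}\|y\|\ge\sigma\|z\|.$$

Thus $X$ has at least $\beta-4d$ singular values that are at least $\sigma$. By Lemma 3 and $m\ge32$,

$$\beta\le4d+\frac{6nd}{\sigma}\le\frac{md}{4}.$$

*2) Small singular values of $X$:* For $l=1,2$, put $S_l=\frac1m\sum_{i\in\mathcal C_l}P_i$. Then $0\preceq S_l\preceq I$, and

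$$\operatorname{tr}(I-S_1)+\operatorname{tr}(I-S_2)=\beta/m\le d/4.$$

So $S_1$ and $S_2$ together have at most $d/2$ eigenvalues below $1/2$. Their spectral subspaces for $[1/2,1]$ therefore intersect in a subspace $E$ of dimension at least $d/2$.

For $\xi\in E$, let $\xi_l=S_l^\dagger\xi$, where $\dagger$ denotes the pseudoinverse. Then $S_l\xi_l=\xi$ and $\|\xi_l\|\le2\|\xi\|$. Define $y_i=P_i\xi_1$ on $\mathcal C_1$, $y_i=-P_i\xi_2$ on $\mathcal C_2$, and $y_i=0$ elsewhere. The blocks of $y$ sum to $m\xi$ on $\mathcal C_1$ and to $-m\xi$ on $\mathcal C_2$. Hence $y=\mathbf Qz$, with $z$ depending linearly on $\xi$.

If $f$ attains the minimum in (6), then

$$m\|\xi\|^2=(f\otimes\xi)^\top\mathbf Qz\le R^{-1/2}\|\xi\|\|z\|,$$

so $\|z\|\ge m\sqrt R\,\|\xi\|$. On the other hand, $\|A_iy_i\|\le2\sigma\|\xi\|/m$ and $\lambda_n\le n$, so

$$\|Xz\|^2\le n\|Gy\|^2\le\frac{8n\sigma^2}{m}\|\xi\|^2.$$

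It follows that $\|Xz\|\le t\|z\|$ on a subspace of dimension at least $d/2$, where

$$t=\frac{\sigma\sqrt{8n/m}}{m\sqrt R}.$$

*3) Conclusion:* The matrix $X^{-1}$ has at least $d/2$ singular values that are at least $1/t$, and its spectral radius is at most $1/(1-\rho)$. Lemma 3 gives $d/2\le3ndt/(1-\rho)$. Therefore

$$1-\rho\le6nt=288\sqrt8\,(n/m)^{5/2}R^{-1/2},$$

and $288\sqrt8<815$. ∎
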